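# A Short Convergence Proof for Multi-tile Residual Learning on Analog Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory accelerators store weights on devices that have few conductance states and respond asymmetrically to updates. Li et al. (2025) compensate by training several geometrically scaled tiles on nested timescales. Their main theorem gives linear convergence to an error floor, and the resulting optimality gap decays exponentially in the number of tiles. We give a short, self-contained proof. Three elementary estimates reduce the coupled dynamics to two scalar inequalities, and one induction over the tiles finishes the argument. The bound holds for every weight-to-conductance mapping constant, and it gives the stated floor at the constant that the original proof selects. The original statement prints a different constant because of an algebraic slip. A separate, shorter argument proves that version too.

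## 1 Introduction

Analog in-memory computing (AIMC) keeps the weights of a model in resistive crossbar arrays, called *tiles*, and changes them in place by electrical pulses. The training problem is

$$W^*:=\arg\min_{W\in\mathbb R^D}f(W),\tag{1}$$

where matrices are written as vectors. Upward and downward pulses have unequal effects, and updates have a finite resolution $\Delta:=\Delta w_{\min}$. Both imperfections leave an asymptotic error in stochastic gradient descent (SGD).

Li et al. (2025) reduce this error with a composite weight $\overline W=\sum_{n=0}^N\gamma^nW^{(n)}$, in which each tile learns the residual of the coarser ones. Let $\mathbb J_k$ be the sum of the tiles' squared tracking errors after $k$ loops of the slowest tile, and let $\sigma^2$ bound the gradient variance. Their Theorem 3 and Corollary 1 state that

$$\mathbb E[\mathbb J_k]\le \mathcal O\big((1-\rho)^k\big)\,\mathbb E[\mathbb J_0]+\mathcal O\big(\gamma^{-4N/3}(\sigma\Delta)^{2/3}\big),\tag{2}$$

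$$\limsup_{t\to\infty}\mathbb E\|\overline W_t-W^*\|^2\le \mathcal O\big(\gamma^{2N/3}(\sigma\Delta)^{2/3}\big),\tag{3}$$

where $k$ loops cost $t=\mathcal O(\gamma^{-2N})k$ gradients. This paper gives a simpler proof of these bounds.

### 1.1 Main results

The original proof expands the change in $\mathbb J_k$ over all tiles at once. It carries response-weighted norms and negative quadratic terms through the calculation, so that they can cancel the drift of each tile's target.

**Q1)** *Can the drift be controlled without these cancellations?*

It can, if the two ends of an inner loop are measured differently. At the start of a loop of tile $n$, we discount the error of tile $m\ge n$ by $\gamma^{m-n}$. In this measure the triangle inequality bounds the drift. We then show by induction that every *undiscounted* error at the end of the loop is below either a small fraction of the starting measure or a fixed noise floor.

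The floor depends on the constant $\kappa$ that converts conductances to weights.

**Q2)** *For which $\kappa$ do the stated bounds hold?*

Li et al. choose $\kappa$ by the equation $\kappa=(\sigma L_GW_{\max})^{2/3}(\gamma^N\Delta/\kappa)^{-1/3}$, with $L_G$ and $W_{\max}$ as in Section 4. Its solution is

$$\kappa_*:=\sigma L_GW_{\max}\,(\gamma^N\Delta)^{-1/2},\tag{4}$$

but the long version of their theorem prints $\sqrt{\kappa_*}$. We treat both values.

**Our contributions.**

- **C1)** Theorem 1 proves linear convergence for every $\kappa$, with constants independent of $N$, $\gamma$ and $W_{\max}$. At $\kappa=\kappa_*$ it gives (2), and it gives (3) along the times at which $\mathbb J_k$ is measured.
- **C2)** Proposition 1 proves (2) and (3) as printed, with $\kappa=\sqrt{\kappa_*}$ and at all times. Its proof is independent of Theorem 1.

### 1.2 Related works

**Gradient-based training on AIMC hardware.** Pulsed updates come from Gokmen and Vlasov (2016), and transfer between two tiles from Gokmen and Haensch (2020). Wu et al. (2025) analyze two-tile residual learning and write the analog update as a coordinatewise rescaling, which is the form we use. Wu et al. (2026) study the dependence on the hardware condition number, and Xiao et al. (2026) allow an unknown symmetric point. These analyses have a single residual level. For arbitrarily many tiles, the only earlier proof we know is that of Li et al. (2025).

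**Coupled sequences and small-gain arguments.** Shen and Chen (2022) and Zeng and Doan (2024) give finite-time bounds for stochastic approximation with many coupled sequences. Combining coupled estimates through maxima is a standard device of small-gain theory (Jiang et al., 1996), which Cunis and Kolmanovsky (2022) apply to bilevel optimization. We borrow this device but need none of their theorems.

**Contribution relative to prior works.** The algorithm, the tracking errors and the target bounds are due to Li et al. (2025). Our Lemmas 1 and 2 replace their two descent lemmas. Lemma 1 uses the usual function-value argument for biased SGD (Ajalloeian and Stich, 2020), familiar also from single-tile Analog SGD. This removes a condition in the original proof that the responses be nearly equal across coordinates. Lemma 2 is one application of convexity. The new step is the induction with a discounted starting measure. It also covers steps at which several coarser tiles move together, whereas the original drift estimate moves only the adjacent tile.

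## 2 Training Dynamics on Non-Ideal Hardware

A weight is $\kappa$ times a conductance in $[-\tau,\tau]$. Let $q_+$ and $q_-$ be the responses to upward and downward pulses, and put $F=(q_-+q_+)/2$ and $G=(q_--q_+)/2$. A requested update $U$ changes a tile $W$ by

$$U\odot F(W/\kappa)-|U|\odot G(W/\kappa)+\zeta\;=\;QU+\zeta.\tag{5}$$

Here $\zeta$ is quantization noise. The matrix $Q$ is diagonal, with $Q_{ii}=q_+(W_i/\kappa)$ if $U_i\ge0$ and $Q_{ii}=q_-(W_i/\kappa)$ otherwise.

## 3 Multi-tile Residual Learning

### 3.1 Formulation

Let $N\ge1$. The target of tile $n$ and its tracking error are

$$P_n^*=\gamma^{-n}\Big(W^*-\sum_{l<n}\gamma^lW^{(l)}\Big),\qquad e^{(n)}=W^{(n)}-P_n^*.$$

These definitions give

$$e^{(N)}=\gamma^{-N}(\overline W-W^*),\qquad W^{(n+1)}=e^{(n+1)}-\gamma^{-1}e^{(n)}.\tag{6}$$

### 3.2 Gradient and transfer updates

Fix loop lengths $T_0,\dots,T_N$, and put $M_n=T_n\cdots T_N$. In step $t\to t+1$, the tiles are updated through (5) as follows.

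- Tile $N$ receives $U=-\alpha g_t$, where $g_t=\nabla f(\overline W_t;\xi_t)$.
- Tile $n<N$ receives $U=\beta W_t^{(n+1)}$ if $M_{n+1}$ divides $t+1$. Otherwise it is unchanged.

A *loop of tile $n$* is a time interval $[iM_n,(i+1)M_n-1]$. Tiles $0,\dots,n-1$ are constant on it. For $n<N$ it consists of $T_n$ loops of tile $n+1$, and the step between two consecutive ones updates exactly the tiles $n,\dots,N$.

At time $kM_0-1$, every tile is at the last iterate of a loop. We evaluate the Lyapunov sequence of Li et al. at this common time:

$$\mathbb J_0=\sum_{n=0}^N\|e_0^{(n)}\|^2,\qquad \mathbb J_k=\sum_{n=0}^N\|e^{(n)}_{kM_0-1}\|^2\quad(k\ge1).$$

## 4 Convergence Theory for Residual Learning

**Assumption 1 (Noise).** Given the past, $g_t$ has mean $\nabla f(\overline W_t)$ and variance at most $\sigma^2$. Given the past and $g_t$, each $\zeta$ has mean zero. Its conditional second moment is at most $\alpha\nu$ for tile $N$ and $\beta\nu$ for the other tiles, where $\nu=c_\zeta\Delta$.

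**Assumption 2 (Objective).** The function $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 3 (Bounded weights).** Almost surely, $\|W_t^{(n)}\|_\infty\le W_{\max}\le\kappa\tau$ for all $n$ and $t$.

**Assumption 4 (Responses).** Along the iterates, $0<q_{\min}\le q_\pm\le q_{\max}$. The function $G$ is $L_G$-Lipschitz, and $G(0)=0$.

These hold in the setting of the long version of the original theorem. The condition on $\zeta$ is the upper half of its noise model. That theorem uses $L_G$ and the bounds $F\le F_{\max}$ and $q_+q_-\ge H_{\min}$, so one may take $q_{\max}=2F_{\max}$ and $q_{\min}=H_{\min}/(2F_{\max})$.

Put $\chi=q_{\max}/q_{\min}$. We choose constants $\alpha,c_\beta>0$ and a scale $\gamma>0$ with

$$\gamma^2\le\tfrac16,\qquad \chi\gamma^2\le\tfrac23,\qquad \beta=c_\beta\gamma^2\le\frac{\gamma^2}{q_{\max}},\qquad \alpha\gamma^N\le\frac{q_{\min}}{Lq_{\max}^2}.\tag{7}$$

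Since $H_{\min}\le F_{\max}^2$, the first two conditions cover the whole original range $\gamma\le H_{\min}/(\sqrt6F_{\max}^2)$. The constants $C,C_1,C_2,C_T$ below depend only on $L,\mu,q_{\min},q_{\max},L_G,\tau,\alpha,c_\beta,c_\zeta$.

Write $\varepsilon_t^{(n)}=\mathbb E\|e_t^{(n)}\|^2$, and define

$$\lambda=c_\beta q_{\min}\gamma,\qquad G_{\max}=\frac{L_GW_{\max}}{\kappa},\qquad \mathcal E=\frac{\sigma^2+\Delta}{\gamma^N}+\frac{\sigma^2G_{\max}^2}{\gamma^{2N}}.$$

Thus $|G|\le G_{\max}$ along the iterates. The three lemmas suppose Assumptions 1–4 and (7).

**Lemma 1 (Descent of the gradient tile).** *On every loop $[s,s']$ of tile $N$,*

$$\varepsilon_{s'}^{(N)}\le\frac L\mu\Big(1-\tfrac12\alpha\mu q_{\min}\gamma^N\Big)^{T_N-1}\varepsilon_s^{(N)}+C_1\mathcal E.$$

**Lemma 2 (Descent of a transfer tile).** *If step $t\to t+1$ updates exactly the tiles $n,\dots,N$, with $n<N$, then*

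$$\varepsilon_{t+1}^{(n)}\le(1-\lambda)\varepsilon_t^{(n)}+\lambda\chi\gamma^2\varepsilon_t^{(n+1)}+\beta\nu.$$

The discounted measure and the noise floors are

$$R_n(t)=\max_{n\le m\le N}\gamma^{2(m-n)}\varepsilon_t^{(m)},\qquad \Phi_n=(3/4)^{N-n}C_2\mathcal E.$$

Since $\Phi_N\ge\Phi_0\ge C_2(\sigma^2+\Delta)$, we can fix $C_2$ so that

$$\Phi_N\ge2C_1\mathcal E,\qquad \Phi_N\ge(\alpha q_{\max}\sigma+\sqrt{\alpha\nu})^2,\qquad \Phi_0\ge18\nu/q_{\min}.\tag{8}$$

**Lemma 3 (Drift).** *For a step as in Lemma 2, suppose that $z\ge\sqrt{\Phi_n}$ and that $\varepsilon_t^{(m)}\le(4/3)^{m-n}z^2$ for all $m\ge n$. Then $R_{n+1}(t+1)\le100z^2$.*

**Theorem 1 (Convergence of residual learning).** *Suppose Assumptions 1–4 and (7) hold. Let $T_0\ge1$, let $T_n\ge C_T\gamma^{-1}$ for $0<n<N$, and let $T_N\ge C_T\gamma^{-N}$, with $C_T$ sufficiently large. Put $\rho=1-(1-\lambda/18)^{T_0}$. Then*

$$\mathbb E[\mathbb J_k]\le3(1-\rho)^k\,\mathbb E[\mathbb J_0]+4C_2\mathcal E\qquad\text{for all }k.\tag{9}$$

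*If $\kappa=\kappa_*$, then*

$$\mathcal E\le\gamma^{-N}\sigma^2+C\gamma^{-4N/3}(\sigma\Delta)^{2/3}.\tag{10}$$

This is (2), under the two conventions of the original proof. First, that proof also produces the lower-order term $\gamma^{-N}\sigma^2$ and absorbs it. Its ratio to $\gamma^{-4N/3}(\sigma\Delta)^{2/3}$ is $(\gamma^N\sigma^4/\Delta^2)^{1/3}$, which tends to zero with $\gamma^N$. Second, $k$ loops use $t=kM_0$ gradients, and the shortest permitted loops give $M_0=\mathcal O(\gamma^{-2N})$. In both papers this last $\mathcal O$ hides the product of the loop-length constants.

The rate $\rho$ does not depend on $N$. Any prescribed rate in $(0,1)$ is reached with a $T_0$ independent of $N$.

**Corollary 1 (Optimality gap).** *Under the conditions of Theorem 1 with $\kappa=\kappa_*$,*

$$\limsup_{k\to\infty}\mathbb E\|\overline W_{kM_0-1}-W^*\|^2\le C\big(\gamma^N\sigma^2+\gamma^{2N/3}(\sigma\Delta)^{2/3}\big).$$

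The proofs are in Appendix A. The proof of (9) uses Assumption 3 only to bound $|G|$. Using that assumption fully settles the printed mapping constant and the intermediate times.

**Proposition 1 (The bounds as printed).** *Suppose Assumptions 1–4 hold, $\gamma\le1/2$ and $T_N\ge\gamma^{-N}$. Then, almost surely,*

$$\|e_t^{(n)}\|\le CDW_{\max}\qquad\text{for all }n\text{ and }t.\tag{11}$$

*In particular, fix $D$ and $\sigma,\Delta>0$, and let $\kappa$ be either $\sqrt{\kappa_*}$ or a constant. Then, uniformly in $t$,*

$$\sum_{n=0}^N\|e_t^{(n)}\|^2=\mathcal O\big((N+1)\gamma^{-N}\big),\qquad \|\overline W_t-W^*\|^2=\mathcal O(\gamma^N).\tag{12}$$

As $\gamma^N\to0$, these bounds are of smaller order than the floors in (2) and (3). Both statements follow, for every $\rho\in(0,1)$. Moreover, (11) and Assumption 3 bound each $P_n^*$ at all times. So (2) also holds if a tile and its target are read at different times. The proof is in Appendix B.

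## 5 Conclusions and Limitations

The convergence of multi-tile residual learning follows from one induction over the tiles, with no cancellation between descent and drift terms.

The main limitation is the inherited Assumption 3. Suppose that the noise of tile 0 is conditionally independent of the other noises and has variance of exact order $\beta\Delta$. Then $\mathbb E\|\overline W_t-W^*\|^2=\Omega(\gamma^2\Delta)$ just after each update of that tile, whatever $N$ is. Hence Corollary 1 cannot extend to all times without a restriction on $W_{\max}$. Comparison with (11) shows that such noise forces $W_{\max}$ to grow at least like $\gamma^{-N}$. For large $N$ it is therefore incompatible with the printed choice of $\kappa$. This is why we regard Theorem 1, which involves only the ratio $W_{\max}/\kappa$, as the substantive form of the result.

# Supplementary Materials

## A Proof of Theorem 1 and Corollary 1

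### A.1 Main proof

Put $\theta=1/(400\chi)$, $r=1-\lambda/18\ge17/18$ and $\omega=\frac32\chi\gamma^2\le1$. We prove the following for $n=N,\dots,1$:

$$\varepsilon_{s'}^{(m)}\le\max\{2^{n-m}\theta R_n(s),\ \Phi_m\}\quad\text{for every loop }[s,s']\text{ of tile }n\text{ and every }m\ge n.\tag{H$_n$}$$

**The gradient tile.** For large $C_T$, the coefficient of $\varepsilon_s^{(N)}$ in Lemma 1 is at most $\theta/2$. Then $(\mathrm H_N)$ follows from (8) and $x+y\le\max\{2x,2y\}$.

**Two scalar inequalities.** Let $0\le n<N$ and assume $(\mathrm H_{n+1})$. Let $[s_j,s_j']$, for $j=0,1,\dots$, be the successive loops of tile $n+1$ within one loop of tile $n$. If $n=0$, take instead all loops of tile 1, starting at time 0. Define

$$u_j=\varepsilon^{(n)}_{s_j}=\varepsilon^{(n)}_{s_j'},\qquad v_j=\theta R_{n+1}(s_j),\qquad R=R_n(s_0).$$

Then $u_0\le R$ and $v_0\le\theta\gamma^{-2}R$. The induction hypothesis reads

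$$\varepsilon_{s_j'}^{(m)}\le\max\{2^{n+1-m}v_j,\ \Phi_m\}\qquad(m>n).\tag{13}$$

By (8), $\beta\nu=\lambda\gamma\nu/q_{\min}\le\lambda\Phi_n/18$. Lemma 2 and (13) therefore give

$$u_{j+1}\le(1-\lambda)u_j+\lambda\max\{\tfrac23\omega v_j,\ \tfrac89\Phi_n\}+\tfrac{\lambda}{18}\Phi_n.$$

By (13), Lemma 3 applies at $t=s_j'$ with $z^2=\max\{u_j,v_j,\Phi_n\}$. We obtain

$$\boxed{\;u_{j+1}\le r\max\{u_j,\omega v_j,\Phi_n\},\qquad v_{j+1}\le\tfrac14\max\{u_j,v_j,\Phi_n\}.\;}\tag{14}$$

Thus $y_j=\max\{u_j,\omega v_j\}$ satisfies $y_0\le R$ and $y_{j+1}\le r\max\{y_j,\Phi_n\}$. This gives the first bound below. The second follows from the first and (14) by induction on $j$, using $r\ge1/2$:

$$u_j\le\max\{r^jR,\ \Phi_n\},\qquad v_j\le\max\{4^{-j}v_0,\ \tfrac12r^jR,\ \Phi_n\}.\tag{15}$$

**Closing the induction.** Let $n\ge1$ and $j=T_n-1\ge(C_T-1)/\gamma$. Since $\lambda=c_\beta q_{\min}\gamma$ and $4^j\ge j^2$, a large $C_T$ ensures $r^j\le\theta$ and $4^{-j}\le\gamma^2/2$. Then (15) gives

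$$u_j\le\max\{\theta R,\Phi_n\},\qquad v_j\le\max\{\theta R/2,\Phi_n\}.$$

Together with (13) and $\Phi_n\le\Phi_m$, this is $(\mathrm H_n)$.

**Establishing convergence.** Let $n=0$. Here $R\le\mathbb E[\mathbb J_0]$ and $v_0\le\theta\,\mathbb E[\mathbb J_0]$, so (13) and (15) give

$$\varepsilon_{s_j'}^{(m)}\le\max\{2^{-m}r^j\,\mathbb E[\mathbb J_0],\ \Phi_m\}\qquad(0\le m\le N).$$

For $k\ge1$ take $j=kT_0-1$, so that $s_j'=kM_0-1$. Summing the two geometric series over $m$ yields

$$\mathbb E[\mathbb J_k]\le2r^{kT_0-1}\,\mathbb E[\mathbb J_0]+4\Phi_N.$$

Since $2/r\le3$, this proves (9).

If $\kappa=\kappa_*$, then $\sigma^2G_{\max}^2=\gamma^N\Delta$, so $\mathcal E=\gamma^{-N}(\sigma^2+2\Delta)$. Also

$$\gamma^{-N}\Delta=\gamma^{-4N/3}(G_{\max}\sigma\Delta)^{2/3},\qquad G_{\max}\le L_G\tau.$$

This proves (10). Corollary 1 follows because $\|\overline W_{kM_0-1}-W^*\|^2\le\gamma^{2N}\mathbb J_k$ by (6). ∎

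### A.2 Proof of Lemma 1: Descent of the gradient tile

Put $a=\alpha\gamma^N$ and $p=\nabla f(\overline W_t)$, and let $\mathbb E_t$ denote expectation given the past. For $s\le t<s'$ only tile $N$ moves, so $\overline W_{t+1}=\overline W_t-aQg_t+\gamma^N\zeta$.

By (5), $\mathbb E_t[Qg_t]=p\odot F+\mathbb E_t|g_t|\odot G$. We have $F-|G|\ge q_{\min}$, and Jensen's inequality gives $\big\|\mathbb E_t|g_t|-|p|\big\|\le\sigma$. Hence

$$\langle p,\mathbb E_t[Qg_t]\rangle\ge q_{\min}\|p\|^2-\sigma G_{\max}\|p\|\ge\tfrac34q_{\min}\|p\|^2-\frac{\sigma^2G_{\max}^2}{q_{\min}}.$$

Assumption 1 also gives

$$\mathbb E_t\|\overline W_{t+1}-\overline W_t\|^2\le a^2q_{\max}^2(\|p\|^2+\sigma^2)+a\gamma^N\nu.$$

Smoothness and $Laq_{\max}^2\le q_{\min}$ now yield

$$\mathbb E_tf(\overline W_{t+1})\le f(\overline W_t)-\tfrac14aq_{\min}\|p\|^2+Ca\gamma^{2N}\mathcal E.$$

Let $h_t=\mathbb E[f(\overline W_t)-f(W^*)]$. Strong convexity gives $\mathbb E\|p\|^2\ge2\mu h_t$, so

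$$h_{t+1}\le(1-\tfrac12a\mu q_{\min})h_t+Ca\gamma^{2N}\mathcal E.$$

Iterate this $T_N-1$ times, and use $\frac\mu2\gamma^{2N}\varepsilon_t^{(N)}\le h_t\le\frac L2\gamma^{2N}\varepsilon_t^{(N)}$. ∎

### A.3 Proof of Lemma 2: Descent of a transfer tile

The target $P_n^*$ does not move in this step. Put $\Lambda=\beta Q/\gamma$. By (5) and (6),

$$e_{t+1}^{(n)}=(I-\Lambda)e_t^{(n)}+\Lambda\,\gamma e_t^{(n+1)}+\zeta.$$

The diagonal entries of $\Lambda$ lie in $[\lambda,\chi\lambda]\subset(0,1]$. By convexity of $x\mapsto x^2$ in each coordinate, the sum of the first two terms has squared norm at most

$$(1-\lambda)\|e_t^{(n)}\|^2+\chi\lambda\gamma^2\|e_t^{(n+1)}\|^2.$$

The conditionally centered noise adds at most $\beta\nu$ in expectation. ∎

### A.4 Proof of Lemma 3: Drift

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $c=\sqrt{4/3}$, so that $\gamma c\le1/2$. Let $\delta_l$ be the increment of tile $l$. By (5)–(8),

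$$\|\delta_l\|_{L^2}\le\gamma^2(c+\gamma^{-1})c^{l-n}z+\gamma z\le3\gamma c^{l-n}z\qquad(n\le l<N),$$

$$\|\delta_N\|_{L^2}\le\alpha q_{\max}\big(L\gamma^Nc^{N-n}z+\sigma\big)+\sqrt{\alpha\nu}\le2c^{N-n}z.$$

For $m>n$ we have $e_{t+1}^{(m)}=e_t^{(m)}+\sum_{l=n}^m\gamma^{l-m}\delta_l$. Therefore

$$\gamma^{m-n-1}\|e_{t+1}^{(m)}\|_{L^2}\le cz+\sum_{l=n}^N\gamma^{l-n-1}\|\delta_l\|_{L^2}\le cz+6z+2cz\le10z.$$

Square and take the maximum over $m$. ∎

## B Proof of Proposition 1

Fix a loop $[s,s']$ of tile $N$ and a coordinate $i$. Put

$$b=2L\gamma^N\sqrt D\,W_{\max},\qquad h=\frac{3W_{\max}}{\alpha q_{\min}T_N}.$$

Only tile $N$ varies on the loop. Assumptions 2 and 3 thus give $\|\nabla f(\overline W_t)-\nabla f(\overline W_s)\|\le b$ for $t\in[s,s']$.

Suppose that the event $A_s=\{\partial_if(\overline W_s)\ge b+h\}$ has positive probability. For $t\in[s,s']$, let $\zeta_t$ be the noise of tile $N$ and set

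$$A_{t+1}=A_t\cap\{g_{t,i}\ge h\}\cap\{\zeta_{t,i}\le0\}.$$

On $A_t$, the conditional mean of $g_{t,i}$ is at least $h$. Given also $g_t$, the conditional mean of $\zeta_{t,i}$ is zero. So each intersection keeps the probability positive. On $A_{s'+1}$, however, coordinate $i$ of tile $N$ has fallen by at least $T_N\alpha q_{\min}h=3W_{\max}$. This contradicts Assumption 3.

The opposite sign is handled in the same way. Hence, almost surely and at all times,

$$\|\nabla f(\overline W_t)\|_\infty\le2b+h\le C\gamma^N\sqrt D\,W_{\max}.$$

Strong convexity and (6) give (11) for $n=N$. The other tiles follow by downward induction, since $\gamma\le1/2$ and (6) gives

$$\|e_t^{(n)}\|\le\gamma\big(\|e_t^{(n+1)}\|+\sqrt D\,W_{\max}\big).$$

Finally, if $\kappa=\sqrt{\kappa_*}$, then $W_{\max}\le\kappa\tau$ and (4) imply

$$W_{\max}^2\le\frac{\tau^4L_G^2\sigma^2}{\gamma^N\Delta}.$$

If $\kappa$ is constant, then $W_{\max}=\mathcal O(1)$. In either case (12) follows from (11) and (6). ∎
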